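# APPROXIMATION POWER OF THE MONOTONE PROJECTION IN QUANTILE HEADS FOR DISTRIBUTION-VALUED POTENTIAL OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neural estimator of a conditional Wasserstein barycenter can guarantee a valid quantile function by ending with isotonic regression and clipping. This parameter-free step is normally treated as a repair that cannot increase error. In this paper, we ask what it can compute. We show that an affine map followed by this projection, with no hidden layer, is a universal approximator. With $K$ quantile bins and $d$ covariates, its worst-case squared Wasserstein error over Lipschitz conditional barycenters has exact order $K^{-2/(d+2)}$. One fixed weight matrix attains this rate, so only the bias depends on the target. Universality fails without clipping, and we characterize the targets that remain approximable. We then show that a last layer of rank $m$, whose raw output is $L$-Lipschitz in the target distribution, has optimal worst-case squared error of exact order $1/(mL^2)+1/m^2$. Without the projection, the order is $1/m$ for every $L$. In particular, rank of order $\sqrt K$ suffices for the accuracy of $K$ free quantile bins. The upper and lower bounds match without logarithmic factors.

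## 1 INTRODUCTION

When each unit's outcome is a distribution, treatment heterogeneity can be described by two conditional Wasserstein barycenters and the difference of their quantile functions. Anonymous (2027), called the source paper below, estimates these objects with a shared encoder and one quantile head per treatment. A head computes $K$ numbers, applies isotonic regression, and clips the result to the measurement interval. The network is trained through these two operations.

The accompanying theory uses only the validity of the projected output and the nonexpansiveness of the projection. It bounds quantile discretization error by order $1/K$ and assumes that the remaining approximation error vanishes. This leaves a natural question: *does the projection contribute any approximation power of its own?*

There are reasons to expect that it does not. The projection has no parameters, and it leaves every valid quantile function unchanged. Moreover, the last layer of a head may have lower rank than its output dimension. In the source paper it maps 64 hidden units to 128 bins. An $m$-dimensional space approximates monotone functions only to squared error of order $1/m$, which suggests that bins beyond the rank are wasted.

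In this paper, we show that both expectations are wrong. Isotonic regression takes a convex minorant of the integrated raw output, and therefore ignores every rank at which that integral is too high. The covariates can control which ranks are ignored. This permits a head to store many distributions on interleaved ranks and retrieve the appropriate one. It also permits a low-rank layer to place its errors where the projection removes them.

We make three **contributions**:

1. We prove that affine heads are universal and determine their exact approximation rate. We also characterize what they can approximate without clipping.
2. We determine the exact tradeoff between last-layer rank, sensitivity of the raw output, and Wasserstein error.
3. We give two consequences for conditional barycenters: a contrast-risk bound for an estimator that fits only biases, and a lower bound with three covariates that allows the last layer to be chosen for the target.

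## 2 Related Work

**Projected and neural distributional regression.** For univariate distributions, the global Fréchet predictor is the projection of an affine function of the covariates (Petersen & Müller, 2019). Pegoraro & Beraha (2022) develop projected regression and principal components. They observe that a projected subspace can be nonconvex, and their simulations show flexibility under misspecification. These are the closest models to ours. Universality is known for measure-valued predictors built from nonlinear networks or mixtures (Kratsios, 2021; Tang et al., 2022; Wang et al., 2026). We know of no earlier universality theorem or sharp rate for the projected affine class.

**Optimization and projection layers.** Constraint layers can preserve the universality of a base network (Schneider & Kuhn, 2026). Solution maps of linear and quadratic programs can also be universal when the program is designed for the target (Hempel et al., 2015; Jin et al., 2023). Here the base map is affine, the constraint set is prescribed, and no readout follows the projection. Our construction uses the classical representation of nearest neighbors by minima of affine functions (Edelsbrunner & Seidel, 1986). The resulting selection mechanism resembles maxout (Goodfellow et al., 2013).

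**Widths and sparse recovery.** The gap between squared errors $m^{-1}$ and $m^{-2}$ for linear and nonlinear approximation of monotone functions is classical. The faster order uses a decoder designed for the purpose (Birman & Solomyak, 1967; Kashin, 1977; DeVore et al., 1989; Cohen et al., 2022). We show that the existing projection is such a decoder, and we determine the sensitivity it requires. Low-rank representation of sparse sign patterns is related to neighborly polytopes (Donoho & Tanner, 2005; Grivas et al., 2024). Our proof borrows adaptive dyadic partitions, levelwise allocation of dimensions, and the antipodal lower-bound method from the theory of widths. It also adapts the restricted-isometry contraction argument of Blumensath & Davies (2009).

## 3 Setup

**Outcome distributions and targets.** We rescale the measurement interval to $[0,1]$. Let $\mathsf H=L^2(0,1)$, with norm $\|\cdot\|$, and let $\mathcal Q\subset\mathsf H$ consist of the nondecreasing functions with values in $[0,1]$. Distance in $\mathcal Q$ equals the $W_2$ distance between the corresponding distributions. Covariates lie in $\mathcal X=[0,1]^d$, and $|\cdot|$ denotes Euclidean norm.

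For treatment $a\in\{0,1\}$, the conditional barycenter has quantile function
$$q_a^\star(x)=\mathbb E[Q_{Y(a)}\mid X=x].$$
We call a measurable map $q^\star:\mathcal X\to\mathcal Q$ a *target*. Every target arises in a randomized experiment whose potential outcome is determined by $X$. The barycenter risk of a predictor $f$ is $\mathbb E\|f(X)-q^\star(X)\|^2$. The contrast risk
$$\mathcal E_\Delta=\mathbb E\|f_1(X)-f_0(X)-q_1^\star(X)+q_0^\star(X)\|^2$$
is at most twice the sum of the two barycenter risks.

**Quantile heads.** Let $\operatorname{Iso}$ be the metric projection of $\mathsf H$ onto the nondecreasing functions. The metric projection $\Pi$ onto $\mathcal Q$ is $\operatorname{Iso}$ followed by clipping to $[0,1]$. We identify $\mathbb R^K$ with the space $\mathsf H_K\subset\mathsf H$ of step functions on $K$ equal bins. A *head* is a map $x\mapsto\Pi r(x)$, where $r$ is its *raw output*. For $r(x)\in\mathsf H_K$, this is equation (16) of the source paper.

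A map into $\mathsf H$ has *rank at most $m$* if its image lies in an affine subspace of dimension at most $m$. This holds for the raw output of every network whose last hidden layer has width $m$. We write $\lesssim$ and $\asymp$ for inequality and equality up to absolute constant factors.

## 4 Approximation by Affine Heads

### 4.1 Universality and the exact rate

For a continuous target, let $\omega(t)=\sup_{|x-x'|\le t}\|q^\star(x)-q^\star(x')\|$.

**Theorem 4.1 (Affine heads).** *For every $d\ge1$ there are constants $c_d,C_d>0$ such that the following statements hold for all $K\ge1$.*

*(i) There is a matrix $W\in\mathbb R^{K\times d}$, depending only on $K$ and $d$, such that every continuous target has a bias $b\in\mathbb R^K$ with*
$$\sup_{x\in\mathcal X}\|\Pi(Wx+b)-q^\star(x)\|^2\le C_d\big\{K^{-2/(d+2)}+\omega(K^{-1/(d+2)})^2\big\}.\tag{1}$$

*(ii) There is a $1$-Lipschitz target, all of whose values are point masses, such that for uniform $X$,*
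$$\inf_{W\in\mathbb R^{K\times d},\ b\in\mathbb R^K}\mathbb E\|\Pi(WX+b)-q^\star(X)\|^2\ge c_dK^{-2/(d+2)}.\tag{2}$$

Appendix B gives the proof. The construction is explicit. Divide $\mathcal X$ into $J=N^d\le K$ equal cubes with centers $x_0,\dots,x_{J-1}$, and choose $q_0,\dots,q_{J-1}\in\mathcal Q$. Give each index $i\in\{0,\dots,K\}$ the label $j(i)=i\bmod J$, and define
$$S_i(x)=\int_0^{i/K}q_{j(i)}(u)\,du+N^2|x-x_{j(i)}|^2,\qquad r_i(x)=K\{S_i(x)-S_{i-1}(x)\}\quad(i\ge1).\tag{3}$$
The terms $N^2|x|^2$ cancel, so $r$ is affine. Its weights do not depend on the $q_j$. The quadratic penalty lifts the ranks with distant labels, and the projection reconstructs a quantile function from those with nearby labels.

The lower bound places no restriction on the weights. Its target is constant in rank, so smoothness in rank does not improve the rate.

Theorem 4.1 also applies after any encoder with values in a cube. Continuous $\mathcal Q$-valued maps are dense among measurable ones in mean square. Hence, as $K\to\infty$, affine heads approach the infimum over all measurable heads in equation (9) of the source paper.

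### 4.2 The role of clipping

Clipping alone is not universal, since each output coordinate is then monotone along every line in $\mathcal X$. Isotonic regression alone has a different limitation.

**Proposition 4.2 (Affine heads without clipping).** *A continuous target is a uniform limit of maps $x\mapsto\operatorname{Iso}(Wx+b)$, with $K$ unrestricted, if and only if*
$$x\mapsto\int_0^u q^\star(x,s)\,ds$$
*is concave for every $u\in(0,1)$ and affine for $u=1$.*

Appendix B proves the proposition. Without clipping, the conditional mean must be affine and every lower-tail average must be concave. Clipping to the known measurement interval removes both restrictions.

### 4.3 Estimation by fitting only the biases

Consider the sampling model and Assumption 3.1 of the source paper. There are $n$ independent and identically distributed units, treatment is unconfounded given $X$, and unit $i$ supplies $M_i$ conditionally independent draws from its factual distribution.

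Set $N=\lfloor\min(n,K)^{1/(d+2)}\rfloor$. For each treatment, use (3) with $q_j$ equal to the average empirical quantile function of that treatment's units in cube $j$. Use the constant $1/2$ if there are no such units.

**Corollary 4.3 (Contrast risk of fitted affine heads).** *Suppose both targets are Lipschitz, $M_i\ge M$, and the covariate density and both treatment probabilities given $X$ are bounded away from zero. Then*
$$\mathbb E\,\mathcal E_\Delta\le C\big\{n^{-2/(d+2)}+K^{-2/(d+2)}+M^{-1/2}\big\},$$
*where $C$ depends only on $d$, the Lipschitz constants, and these lower bounds.*

Thus the projection can carry out local averaging at the usual Lipschitz regression rate. Appendix B gives the proof. The measurement term comes from using empirical quantiles and is not optimized here.

## 5 Last-Layer Rank and Sensitivity

### 5.1 The exact tradeoff

The heads in Section 4 have rank at most $d$, but their weights grow polynomially with $K$. We now control both rank and sensitivity. An *$(m,L)$-code* is an $L$-Lipschitz map $T:\mathcal Q\to\mathsf H$ of rank at most $m$. It specifies the raw output to be used for each desired distribution. Define
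$$\mathcal W(m,L)=\inf_{(m,L)\text{-codes }T}\ \sup_{q\in\mathcal Q}\|\Pi T(q)-q\|^2.$$

**Theorem 5.1 (Rank–sensitivity tradeoff).** *For all integers $m\ge1$ and all $L\ge1$,*
$$\mathcal W(m,L)\asymp\frac1{mL^2}+\frac1{m^2}.\tag{4}$$
*The upper bound is attained by a code into $\mathsf H_K$ with $K\asymp m\min(L^2,m)$. The lower bound of order $m^{-2}$ holds for every continuous map of rank at most $m$. If $\Pi$ is omitted, the optimal error has order $1/m$ for every $L\ge1$.*

Appendices C and D prove the upper and lower bounds. At $L=1$, the projection does not improve the worst-case order. This case includes least-squares approximation in any fixed $m$-dimensional space followed by isotonic correction. For $1\le L\le\sqrt m$, rank and squared sensitivity substitute for one another. At $L\asymp\sqrt m$, the error is of the order of the square of the linear error.

In particular, the source paper's discretization order $1/K$ is attainable with rank of order $\sqrt K$. No continuous code attains it with rank of smaller order.

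### 5.2 A last layer chosen for the target

A code must serve every distribution. A trained last layer needs to serve only the values of one target, which might be easier. The next result shows that three covariates already force the same tradeoff.

**Corollary 5.2 (Conditional barycenters).** *Let $d\ge3$ and $1\le L\le\sqrt m$. Then*
$$\sup_{P_X,\,q^\star}\ \inf_r\ \mathbb E\|\Pi r(X)-q^\star(X)\|^2\asymp\frac1{mL^2}.\tag{5}$$
*The supremum is over all covariate laws on $\mathcal X$ and all $1$-Lipschitz targets. The infimum is over $L$-Lipschitz raw outputs of rank at most $m$. The upper bound holds for every $d$, and the lower bound holds for every $L\ge1$.*

Appendix D gives the proof. Taking $m=d\ge3$ shows that polynomial growth of the weights in Theorem 4.1 is unavoidable.

## 6 Conclusion

The projection in a monotone quantile head is a source of approximation power. It makes an affine map universal, at the exact rate $K^{-2/(d+2)}$ for Lipschitz targets. It also lowers the error available at rank $m$ from order $m^{-1}$ to order $m^{-2}$, with the cost in sensitivity given by (4). The number of quantile bins therefore governs flexibility in the covariates as well as resolution in rank.

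**Limitations and future work.** We report no experiments and do not show that gradient training finds these constructions. Fitting least squares before projecting, as in global Fréchet regression, does not generally find them. The lower bounds concern individual barycenters, whose errors could cancel in a contrast. The covariate law in the lower bound of (5) is discrete. The exact order of (5) for $L\gg\sqrt m$ remains open.

## A PROPERTIES OF THE PROJECTION

For $v\in\mathsf H$, put $G_v(u)=\int_0^uv$, and let $\underline G_v$ be its greatest convex minorant on $[0,1]$. We use the standard identity $\operatorname{Iso}v=\underline G_v'$ (Barlow et al., 1972; Natile & Savaré, 2009). Appendix J.1 of the source paper proves that clipping $\operatorname{Iso}v$ gives $\Pi v$ for step functions. This extends to $\mathsf H$ by continuity. Part (a) below is the switching relation of Groeneboom (1985).

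**Lemma A.1.** *Let $v\in\mathsf H$.*

*(a) If $y\in[0,1]$ and $t$ minimizes $G_v(u)-yu$ on $[0,1]$, then $\Pi v\le y$ on $(0,t)$ and $\Pi v\ge y$ on $(t,1)$.*

*(b) $\int_0^1\Pi v=1+\min_u\{G_v(u)-u\}-\min_uG_v(u)$.*

*(c) If $q\in\mathcal Q$, $G_v\ge G_q$, and $G_v(1)=G_q(1)$, then $\operatorname{Iso}v=\Pi v$ and*
$$\|\Pi v-q\|^2\le\max_u\{\underline G_v(u)-G_q(u)\}.$$

*Proof.* (a) The line of slope $y$ through $(t,G_v(t))$ lies below $G_v$. It therefore supports $\underline G_v$ at $t$. This gives the inequalities for $\operatorname{Iso}v$, and clipping preserves them.

(b) Take minimizers $t_0$ and $t_1$ for $y=0$ and $y=1$. Adding their optimality inequalities gives $t_0\le t_1$. The function $\Pi v$ equals $0$ before $t_0$, equals $1$ after $t_1$, and equals $\underline G_v'$ between them. Since $\underline G_v=G_v$ at both points, its integral is $G_v(t_1)-G_v(t_0)+1-t_1$.

(c) Convexity of $G_q$ implies $g:=\underline G_v-G_q\ge0$, and $g(0)=g(1)=0$. Comparing slopes at the endpoints gives $0\le\underline G_v'\le1$, so clipping is inactive. Integration by parts yields
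$$\|\Pi v-q\|^2=\int_0^1(g')^2=\int g\,dq-\int g\,d(\Pi v)\le\max g,$$
because $d(\Pi v)\ge0$ and $dq$ has mass at most one. □

## B PROOFS FOR AFFINE HEADS

### B.1 Retrieval from interleaved ranks

Let $\mathcal N(x)=\{j:N^2|x-x_j|^2\le1+d/4\}$. Its cardinality is bounded in terms of $d$ alone.

**Lemma B.1.** *For the raw output (3), every $x\in\mathcal X$ and $q\in\mathcal Q$ satisfy*
$$\|\Pi r(x)-q\|^2\le4\sum_{j\in\mathcal N(x)}\big\{J/K+\|q_j-q\|^2\big\}.\tag{6}$$

*Proof.* Put $\delta=J/K$. Extend each $q_j$ by $0$ on $(-\infty,0]$ and by $1$ on $[1,\infty)$. Fix $y\in[0,1]$. The function $G_{r(x)}$ linearly interpolates the values $S_i(x)-S_0(x)$. Hence $G_{r(x)}(u)-yu$ has a minimizer $t=i/K$. Let $j$ be the label of $i$.

Every label occurs, including that of a center nearest to $x$, whose penalty in (3) is at most $d/4$. All values $G_{q_l}(u)-yu$ lie in $[-y,1-y]$. Minimality therefore gives $j\in\mathcal N(x)$.

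If $t+\delta\le1$, the index $i+J$ has the same label as $i$. Minimality gives $\int_t^{t+\delta}q_j\ge y\delta$, and hence $q_j(s)\ge y$ for $s>t+\delta$. If $t+\delta>1$, the extension gives the same conclusion. Symmetrically, $q_j(s)\le y$ for $s<t-\delta$.

Now fix $u$ outside the bin boundaries. If $y<(\Pi r(x))(u)$, Lemma A.1(a) implies $u>t$, so $q_j(u+\delta)\ge y$. If $y>(\Pi r(x))(u)$, it implies $u<t$, so $q_j(u-\delta)\le y$. Letting $y$ approach $(\Pi r(x))(u)$ proves
$$\min_{j\in\mathcal N(x)}q_j(u-\delta)\le(\Pi r(x))(u)\le\max_{j\in\mathcal N(x)}q_j(u+\delta).$$
When the middle value is $0$ or $1$, the inequality not covered by this argument is immediate. Consequently,
$$\|\Pi r(x)-q\|^2\le\sum_{j\in\mathcal N(x)}\sum_{\pm}\|q_j(\cdot\pm\delta)-q\|^2.$$
Monotonicity and boundedness give $\|q_j(\cdot\pm\delta)-q_j\|^2\le\|q_j(\cdot\pm\delta)-q_j\|_{L^1}\le\delta$. The squared triangle inequality proves (6). □

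*Proof of Theorem 4.1(i).* Take $N=\lfloor K^{1/(d+2)}\rfloor$, $q_j=q^\star(x_j)$, and $q=q^\star(x)$. Then $J/K\le K^{-2/(d+2)}$. For $j\in\mathcal N(x)$,
$$\|q_j-q\|\le\omega\big(2\sqrt{1+d/4}\,K^{-1/(d+2)}\big).$$
The modulus is subadditive because $\mathcal X$ is convex. Thus (6) implies (1). □

*Proof of Corollary 4.3.* Fix a treatment $a$ and a cube $j$. The number $n_j$ of its units is binomial, with success probability $\pi_j\ge cN^{-d}$. Hence $\mathbb E[1/\max(n_j,1)]\le2/(n\pi_j)$.

Condition on all covariates and treatments, with $n_j\ge1$. Split $q_j-q_a^\star(x_j)$ into averaged measurement errors, averaged centered latent quantiles, and covariate bias. Their expected squared norms are at most
$$\frac1{2\sqrt M},\qquad\frac1{n_j},\qquad\frac{C}{N^2}.$$
For the first bound, use Jensen's inequality and $W_2^2\le W_1$ on $[0,1]$. The distance $W_1$ is the integrated absolute error of the empirical distribution function, whose pointwise standard deviation is at most $1/(2\sqrt M)$. The second bound uses independence and unconfoundedness, and the third uses the Lipschitz condition.

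An empty cube has squared error at most one. Therefore
$$\mathbb E\|q_j-q_a^\star(x)\|^2\le C\{M^{-1/2}+N^d/n+N^{-2}\}\qquad(j\in\mathcal N(x)).$$
Substitute this into (6), integrate over $x$, and sum over the treatments. □

### B.2 The lower bound

*Proof of Theorem 4.1(ii).* Set
$$N=\max\{8,\lceil K^{1/(d+2)}\rceil\},\qquad h=\frac1N,\qquad\eta=\frac1{8d},\qquad\varepsilon=\frac{\eta^2h}{8d}.$$
Let $x_j$ be the centers of the $N^d$ cubes of side $h$, and define
$$q^\star(x,u)=f(x):=\frac14+\frac Nd\min_j|x-x_j|^2.$$
The function $f$ is $1$-Lipschitz and takes values in $[1/4,1/2]$.

Fix $W$ and $b$. Write
$$S_i(x)=G_{Wx+b}(i/K),\qquad g(x)=\int_0^1\Pi(Wx+b),\qquad B=\{x:\|\Pi(Wx+b)-f(x)\|\ge\varepsilon\}.$$
Outside $B$, we have $|g-f|<\varepsilon$. We will show that $\operatorname{vol}(B)\ge1/14$.

Let $C_i$ be the set on which $i$ is the least index minimizing $S_i(x)$. The $S_i$ are affine, so these cells form a partition of $\mathcal X$ into convex sets. By Lemma A.1(b), on $C_i$,
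$$g=1+\min_l(S_l-l/K)-S_i.$$
Thus $g$ is concave on every cell.

*Cells of small diameter.* For $x\in C_i$, Lemma A.1(a) shows that the prediction vanishes on $(0,i/K)$. If also $x\notin B$, then $f\ge1/4$ forces $i<16K\varepsilon^2$. At most $16K\varepsilon^2+1$ cells therefore meet $\mathcal X\setminus B$. Among them, those of diameter at most $h$ have total volume at most
$$(16K\varepsilon^2+1)h^d\le Kh^{d+2}/8+h^d\le1/4.\tag{7}$$

*Cells of large diameter.* Let $U$ be the union of the cells of diameter greater than $h$. In each such cell, use convexity to choose points $a,a'$ with $|a-a'|=h$. For $x$ in that cell, put
$$x^{(\ell)}=(1-\eta)x+\eta\{a+\ell(a'-a)/2\},\qquad\ell=0,1,2.$$
Each map $x\mapsto x^{(\ell)}$ sends every such cell into itself. It is therefore injective on $U$, and it multiplies volume by $(1-\eta)^d\ge1/2$.

Let $\Sigma$ consist of the points within distance $\eta h/2$ of the boundary of their grid cube. Then $\operatorname{vol}(\Sigma)\le d\eta=1/8$. If $x^{(1)}\notin\Sigma$, the three points lie in one grid cube, and
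$$f(x^{(0)})-2f(x^{(1)})+f(x^{(2)})=\frac{2N}d\Big(\frac{\eta h}2\Big)^2=4\varepsilon.$$
The corresponding second difference of $g$ is nonpositive. At least one of the three points must therefore belong to $B$. Taking preimages under the three maps gives
$$\operatorname{vol}(U)\le2\operatorname{vol}(\Sigma)+6\operatorname{vol}(B)\le1/4+6\operatorname{vol}(B).$$
Together with (7), this yields $1\le1/2+7\operatorname{vol}(B)$. The risk is at least $\varepsilon^2/14$, which proves (2). □

### B.3 Isotonic regression without clipping

*Proof of Proposition 4.2.* Suppose $r$ is affine. Then $\underline G_{r(x)}(u)$ is the infimum of
$$\alpha G_{r(x)}(s)+(1-\alpha)G_{r(x)}(t)$$
over $\alpha,s,t\in[0,1]$ with $\alpha s+(1-\alpha)t=u$. It is thus concave in $x$. At $u=1$ it equals the affine function $G_{r(x)}(1)$. Both properties pass to limits, proving necessity.

Conversely, write $G(u,x)=G_{q^\star(x)}(u)$ and fix an integer $n\ge1$. A continuous concave function is the infimum of its affine majorants. By compactness, there are $J$ and affine functions $a_{\ell,j}$, for $1\le\ell\le n$ and $0\le j<J$, such that
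$$G(\ell/n,\cdot)\le\min_ja_{\ell,j}\le G(\ell/n,\cdot)+1/n.$$
Take $K=n(J+1)$, $S_0=0$, and $S_K=G(1,\cdot)$. For $0<i<K$, put $S_i=a_{\lceil ni/K\rceil,\ i\bmod J}$. Then $r_i=K(S_i-S_{i-1})$ is affine in $x$.

Since $G$ is nondecreasing and convex in $u$, we have $G_{r(x)}\ge G(\cdot,x)$, with equality at $1$. Lemma A.1(c) applies. In particular, $\underline G_{r(x)}-G(\cdot,x)$ is $1$-Lipschitz.

Each interval $((\ell-1)/n,\ell/n]$ contains all $J$ labels. It therefore contains a grid point at which this difference is at most $2/n$. The difference is thus at most $3/n$ everywhere, and $\|\operatorname{Iso}r(x)-q^\star(x)\|^2\le3/n$ for all $x$. □

## C CONSTRUCTION OF LOW-RANK CODES

### C.1 One-sided approximation of Haar coefficients

For a dyadic interval $J$ with left and right halves $J^-,J^+$, define
$$c_J(v)=\int_{J^+}v-\int_{J^-}v,\qquad\tau_J(u)=\operatorname{dist}(u,\mathbb R\setminus J).$$
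Writing $|J|$ for its length, $|J|^{-1/2}c_J(v)$ is an orthonormal Haar coefficient. Integrating the Haar expansion gives the uniformly convergent series
$$G_v(u)=u\int_0^1v-\sum_J|J|^{-1}c_J(v)\tau_J(u).\tag{8}$$
For $q\in\mathcal Q$, integration by parts gives $c_J(q)=\int\tau_J\,dq$. These coefficients are nonnegative, increase when $J$ is enlarged, and satisfy
$$\sum_{|J|=1/n}c_J(q)\le\frac1{2n}.\tag{9}$$

**Lemma C.1.** *Let $q\in\mathcal Q$ and $v\in\mathsf H$ have the same integral. Suppose $c_J(v)\le c_J(q)$ for all $J$, with equality whenever $c_J(q)\ge1/K$. Then $\|\Pi v-q\|^2\le1/K$.*

*Proof.* The intervals with $c_J(q)\ge1/K$ form a finite family that is closed under taking ancestors. The maximal dyadic intervals outside this family partition $[0,1]$. Call them leaves.

By (8), $G_v\ge G_q$. Every interval with unequal coefficients lies inside a leaf, so $G_v=G_q$ at all leaf endpoints. On a leaf $J$, the convex function $\underline G_v$ therefore lies between $G_q$ and its chord.

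The chord minus $G_q$ is nonnegative and concave, with midpoint value $c_J(q)/2$. Its maximum is at most twice that value, and hence less than $1/K$. Apply Lemma A.1(c). □

The lemma requires no lower bound on the other coefficients of $v$. The next construction uses this freedom.

### C.2 A Lipschitz one-sided code

**Lemma C.2.** *There is an absolute constant $C_0$ with the following property. Let $k>0$, and let $n,s,p$ be positive integers with $s\ge8k$ and $p\ge C_0s\log(e+n/s)$. There is a map $F$ from $\{x\in\mathbb R_+^n:\sum_ix_i\le k\}$ into an affine subspace of $\mathbb R^n$ of dimension at most $p$ such that*
$$F(x)_i\le x_i\ \text{ for all }i,\qquad F(x)_i=x_i\ \text{ if }x_i\ge1,$$
*and*
$$\operatorname{Lip}(F)\lesssim\big(1+\sqrt{n/p}\big)\big(1+k/\sqrt s\big).$$

*Proof.* We use the following standard fact. For sufficiently large $C_0$, a $p\times n$ matrix $A$ with independent $N(0,1/p)$ entries has two properties with positive probability. First, $\|A\|_{\rm op}\le3+\sqrt{n/p}$. Second, every principal submatrix of $B=A^\top A-\mathrm{Id}$ of order at most $4s$ has operator norm at most $1/4$ (Davidson & Szarek, 2001; Baraniuk et al., 2008). Fix such a matrix. Then
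$$|(Bz)_S|\le|z|/4\quad\text{whenever}\quad\#(S\cup\operatorname{supp}z)\le4s.\tag{10}$$

Put $\beta=k/\sqrt s$. Define $\ell(t)=-\beta$ for $t\le1/2$ and $\ell(t)=t+\beta$ for $t\ge1$, and interpolate linearly between these ranges. The interval
$$I_i(x)=[\ell(x_i),\,x_i+\beta]$$
is nonempty, and its endpoints are $(2+4\beta)$-Lipschitz in $x_i$. It contains $[-\beta,\beta]$ when $x_i\le1/2$, and it is a single point when $x_i\ge1$. Define
$$U_x(z)_i=\operatorname{proj}_{I_i(x)}\big((Bz)_i\big)-(Bz)_i,\qquad Z=\{z:\#\operatorname{supp}z\le s,\ |z|\le2k\}.$$
The coordinate $U_x(z)_i$ is a $1$-Lipschitz function of $(Bz)_i$.

*The map $U_x$ preserves $Z$.* Let $z\in Z$. Fewer than $s/2$ coordinates satisfy $|(Bz)_i|>\beta$. Otherwise, a set $S$ of $\lceil s/2\rceil$ such coordinates would have $|(Bz)_S|>k/\sqrt2$, contradicting (10). At most $2k$ coordinates satisfy $x_i>1/2$. All remaining coordinates of $U_x(z)$ vanish, so its support has size at most $s/2+2k\le s$.

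Also $|U_x(0)_i|\le(x_i+\beta)\mathbf 1\{x_i>1/2\}$. Applying (10) on the support of $U_x(z)$ gives
$$|U_x(z)|\le|U_x(0)|+|z|/4\le k+\beta\sqrt{2k}+k/2\le2k.$$

*The map $U_x$ is a contraction.* For $z,z'\in Z$, both $z-z'$ and $U_x(z)-U_{x'}(z')$ have at most $2s$ nonzero coordinates. Thus (10) gives
$$|U_x(z)-U_{x'}(z')|\le\tfrac14|z-z'|+(2+4\beta)|x-x'|.$$
The set $Z$ is nonempty and closed. Hence $U_x$ has a unique fixed point $z(x)\in Z$, and
$$|z(x)-z(x')|\le\tfrac43(2+4\beta)|x-x'|.$$

Set $F(x)=A^\top Az(x)-\beta\mathbf 1$. Its values lie in a translate of the row space of $A$. The fixed-point equation gives $(A^\top Az(x))_i\in I_i(x)$, which proves both coordinate conditions. Finally, $z(x)-z(x')$ has at most $2s$ nonzero coordinates, so
$$|F(x)-F(x')|\le\|A\|_{\rm op}\sqrt{5/4}\,|z(x)-z(x')|.$$
This proves the Lipschitz bound. □

### C.3 Allocation across scales

**Lemma C.3.** *There is an absolute constant $C_1\ge1$ such that, for all powers of two $\rho\le K\le\rho^2$, some map $T:\mathcal Q\to\mathsf H_K$ has rank at most $C_1\rho$, Lipschitz constant at most $C_1\sqrt{K/\rho}$, and*
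$$\sup_{q\in\mathcal Q}\|\Pi T(q)-q\|^2\le1/K.$$

*Proof.* Level $n$ consists of the $n$ dyadic intervals of length $1/n$. Retain the integral of $q$ and all its coefficients at levels $n<\rho$. This uses $\rho$ dimensions. Set the coefficients at levels $n\ge K$ to zero.

At each level $\rho\le n<K$, write $t=n/\rho$ and choose
$$k=\frac K{2n},\qquad s=\lceil4\rho t^{-1/2}\rceil,\qquad p=\Big\lceil C\rho\max\{t^{-1/4},(n/K)^{1/4}\}\Big\rceil.$$
Since $K\le\rho^2$, we have $8k\le4\rho/t\le s$ and $s\le5\rho t^{-1/2}$. Therefore
$$s\log(e+n/s)\le5\rho t^{-1/2}\log(e+t^{3/2})\lesssim\rho t^{-1/4}.$$
For a sufficiently large absolute constant $C$, Lemma C.2 supplies a map $F_n$. By (9), we may define
$$\big(c_J(T(q))\big)_{|J|=1/n}=K^{-1}F_n\Big(\big(Kc_J(q)\big)_{|J|=1/n}\Big).$$

The hypotheses of Lemma C.1 hold at every level. At levels $n\ge K$, they follow from $0\le c_J(q)<1/K$. This proves the error bound.

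The sum of $p$ over the levels is $O(\rho)$, because both $t^{-1/4}$ and $(n/K)^{1/4}$ form geometric sequences bounded by one. This proves the rank bound.

Since $p\lesssim\rho\le n$, the squared Lipschitz constant at level $n$ is at most a constant times
$$\frac np+\frac np\,\frac{k^2}s\ \lesssim\ \frac K\rho\Big(\frac nK\Big)^{3/4}+\frac{K^2}{\rho^3}\,t^{-1/4}\ \le\ \frac{2K}\rho.$$
The first term uses $p\gtrsim\rho(n/K)^{1/4}$, and the second uses $p\gtrsim\rho t^{-1/4}$. Inputs and outputs have the same normalization within a level, and different levels are orthogonal. The Lipschitz constant of $T$ is therefore at most the largest levelwise constant. □

*Proof of the upper bound in Theorem 5.1.* Suppose $m,L\ge C_1$. Let $\rho$ be the largest power of two not exceeding $m/C_1$. Let $K$ be the largest power of two not exceeding $\rho\min(L^2/C_1^2,\rho)$. Lemma C.3 gives an $(m,L)$-code with error at most $1/K$, and $K\asymp m\min(L^2,m)$.

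If $m<C_1$ or $L<C_1$, the right side of (4) has order $1/m$. Averaging over $m$ equal bins is an $(m,1)$-code with values in $\mathcal Q$. Its squared error is at most $1/(4m)$, by equation (33) of the source paper. This also gives the upper bound when $\Pi$ is omitted. □

## D LOWER BOUNDS FOR LOW-RANK HEADS

### D.1 The cost of moving a jump

For $\alpha\in(0,1]$ and $i=0,\dots,n-1$, define
$$q_i=\alpha\mathbf 1_{((i+1/4)/n,\,1)},\qquad q_i'=\alpha\mathbf 1_{((i+3/4)/n,\,1)}.\tag{11}$$
The differences $q_i-q_i'$ are orthogonal and have squared norm $\alpha^2/(2n)$.

**Lemma D.1.** *Let $V\subset\mathsf H$ be a linear space of dimension at most $m$, and let $n\ge36mL^2$. Suppose $v_i-v_i'\in V$ and $\|v_i-v_i'\|\le L\|q_i-q_i'\|$ for every $i$. Then*
$$\frac1{2n}\sum_i\big\{\|\Pi v_i-q_i\|^2+\|\Pi v_i'-q_i'\|^2\big\}\ge\frac{\alpha^2}{144n}.$$

*Proof.* Denote the two squared errors by $e_i,e_i'$. Call $i$ accurate if $e_i+e_i'\le\alpha^2/(36n)$. For such an index, let $t$ minimize $G_{v_i}(u)-2\alpha u/3$, and let $t'$ minimize $G_{v_i'}(u)-\alpha u/3$.

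By Lemma A.1(a), the prediction error is at least $\alpha/3$ between each minimizer and the corresponding true jump. Hence
$$\Big|t-\frac{i+1/4}n\Big|+\Big|t'-\frac{i+3/4}n\Big|\le\frac{9(e_i+e_i')}{\alpha^2}\le\frac1{4n}.$$
It follows that $(t,t')\subset(i/n,(i+1)/n)$ and $t'-t\ge1/(4n)$. The two minimizing properties give
$$\int_t^{t'}v_i\ge\frac{2\alpha}3(t'-t),\qquad\int_t^{t'}v_i'\le\frac\alpha3(t'-t).$$
For $\phi_i=(t'-t)^{-1/2}\mathbf 1_{(t,t')}$, we obtain
$$\frac\alpha{6\sqrt n}\le\langle v_i-v_i',\phi_i\rangle\le\frac{L\alpha}{\sqrt{2n}}\|P_V\phi_i\|,$$
where $P_V$ is the orthogonal projection onto $V$. Thus $\|P_V\phi_i\|^2\ge1/(18L^2)$.

The $\phi_i$ are orthonormal, so $\sum_i\|P_V\phi_i\|^2\le m$. At most $18mL^2\le n/2$ indices are accurate. Summing the errors over the other indices proves the lemma. □

### D.2 Codes for all distributions

*Proof of the lower bounds in Theorem 5.1.* Apply Lemma D.1 with $\alpha=1$, $n=\lceil36mL^2\rceil$, $v_i=T(q_i)$, and $v_i'=T(q_i')$. This gives $\mathcal W(m,L)\gtrsim1/(mL^2)$.

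Next let $T$ be any continuous map of rank at most $m$. Divide $[0,1]$ into $2m$ equal intervals, and let $\tau_i$ be the distance to the complement of the $i$th interval. These functions have disjoint supports and squared norm $1/(96m^3)$.

For $w$ on the unit sphere of $\mathbb R^{m+1}$, put $p_w(t)=\sum_{l=0}^mw_lt^l$. At least $m$ of the values $p_w(1),\dots,p_w(2m)$ are nonzero. By compactness, the $m$th largest absolute value is at least some $\kappa>0$, uniformly in $w$. Define
$$q_w(u)=u+\sum_{i=1}^{2m}\operatorname{clip}_{[-1,1]}\{p_w(i)/\kappa\}\,\tau_i(u).$$
Then $q_w\in\mathcal Q$, the map $w\mapsto q_w$ is continuous, and $\|q_w-q_{-w}\|^2/4\ge1/(96m^2)$.

By the Borsuk–Ulam theorem, a continuous map from this sphere to $\mathbb R^m$ agrees at some antipodal pair. Hence $T(q_w)=T(q_{-w})$ for some $w$. One of these two inputs has squared error at least $1/(96m^2)$. Combining the two lower bounds proves (4).

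Finally, omit $\Pi$, and suppose $\|T(q)-q\|^2\le\varepsilon$ for every $q$. Use (11) with $\alpha=1$ and $n=2m$. If $V$ is the direction space of the affine subspace containing the image of $T$, then
$$4n\varepsilon\ge\sum_i\|(\mathrm{Id}-P_V)(q_i-q_i')\|^2\ge\frac{n-m}{2n}=\frac14.$$
This is the classical linear bound $\varepsilon\ge1/(32m)$. □

### D.3 A single target with three covariates

*Proof of Corollary 5.2.* For the upper bound, take $r=T\circ q^\star$, with $T$ from Theorem 5.1.

For the lower bound, it suffices to work in a three-dimensional face of $\mathcal X$. Let $n=25^k$ be the least power of $25$ that is at least $1800mL^2$. Divide the unit cube into $5^3$ equal cubes, indexed by $\{0,\dots,4\}^3$. Choose 25 of the 27 cubes with indices in $\{0,2,4\}^3$, and label them $0,\dots,24$. Repeat this selection inside each chosen cube, to depth $k$.

The $k$ base-25 digits of $i\in\{0,\dots,n-1\}$, starting with the most significant, select a cube of side $n^{-1/2}$. Let $x_i,x_i'$ be adjacent vertices of that cube. Assign them the functions $q_i,q_i'$ in (11), with $\alpha=1/5$.

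This assignment is $1$-Lipschitz. Within one pair,
$$|x_i-x_i'|=n^{-1/2}=5\sqrt2\,\|q_i-q_i'\|.$$
If two indices first differ at digit $\ell$, their cubes are separated by at least $5^{-\ell}$. Their jumps lie in a common interval of length $25^{-(\ell-1)}$. The corresponding quantile functions are therefore at distance at most $\frac15\,5^{-(\ell-1)}=5^{-\ell}$.

Kirszbraun's theorem extends a Lipschitz map between subsets of Hilbert spaces without increasing its constant. Extend the assignment to $\mathcal X$ and compose with $\Pi$ to obtain a $1$-Lipschitz target. Let $P_X$ be uniform on the $2n$ selected points.

Every $L$-Lipschitz raw output of rank at most $m$ now satisfies the hypotheses of Lemma D.1, with $v_i=r(x_i)$, $v_i'=r(x_i')$, and $5\sqrt2L$ in place of $L$. Its risk is at least
$$\frac1{3600n}\gtrsim\frac1{mL^2}.$$
This proves (5). □
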